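# Active Classification with Few Queries: How Large Must the Pool Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold statistical query (TSQ) asks whether a weighted sum of the hidden labels of a pool exceeds a threshold. Kontonis, Ma and Tzamos introduced these queries and showed that $\mathrm{polylog}(1/\epsilon)$ of them learn halfspaces to error $\eta+\epsilon$ under Massart noise of rate $\eta$. We ask which other classes admit this speed-up. The answer depends on the size $n$ of the unlabeled pool.

For fixed VC dimension $d\ge2$ and fixed noise rate, we show that the optimal number of queries is $\tilde\Theta(1+\min\{1/\epsilon,\,1/(n\epsilon^{d+1})\})$, under both random and Massart noise. Under random noise we also characterize the query complexity of each individual class and pool by the eigenvalues of a covariance matrix. This gives a dichotomy for pools of polynomial size. If a class is learnable from statistical queries, then polylogarithmically many TSQs suffice at every noise rate. Otherwise, even a computationally unbounded learner cannot improve the exponent of the passive rate $1/\epsilon^2$. Finally, Massart noise can require exponentially more queries than random noise on the same class and pool. Our lower bounds come from a spectral inequality for adaptive threshold queries to independent bits, which we prove by secret-sharing the labels.

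## 1 Introduction

A pool-based active learner receives $n$ unlabeled examples and tries to label them after asking few questions. Unlabeled data is usually treated as free, and for label queries its role is limited: a larger pool may contain a more useful example, but each label remains as noisy as before. Queries that aggregate labels behave differently. They average out noise, so the same question becomes more reliable as the pool grows.

**Active Learning with Aggregate Queries** Kontonis, Ma and Tzamos [16] proposed threshold statistical queries as a noise-tolerant query language. Their algorithm learns $d$-dimensional halfspaces under Massart noise with $\tilde O(d^3\log^3(1/\epsilon))$ queries, on any pool of size $\mathrm{poly}(d,1/\epsilon)$. It relies on the geometry of halfspaces. For general classes they obtain error $O(\mathrm{opt})+\epsilon$, and their lower bound requires adversarial noise.

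Their assumption on the pool looks like a formality, since about $1/\epsilon^2$ examples are needed just to ensure that the target has error at most $\eta+\epsilon$. We show that for other classes it decides whether the queries help at all. Our question is:

*How large must the pool be before a given class can be learned with few queries?*

### 1.1 Learning Model and Our Contribution

We identify labelings of a pool $S=(x_1,\dots,x_n)$ with vectors in $\{\pm1\}^n$. We write $\mathrm{dist}$ for normalized Hamming distance, $|\cdot|$ for the Euclidean norm, and $\gamma=1-2\eta$. The letters $c,C$ denote positive constants that may change between uses.

**Definition 1.1** (Learning with TSQs [16])**.** *The learner knows a class $\mathcal H$, a pool $S$, and parameters $\eta\in[0,1/2)$ and $\epsilon\in(0,1/2)$. The labels $f$ are generated once, by independently flipping the entries of an unknown $h^*\in\mathcal H$. Each flipping probability equals $\eta$ under random classification noise (RCN) and is at most $\eta$ under Massart noise. A TSQ specifies $w\in\mathbb R^n$ and $w_0\in\mathbb R$ and reveals whether $w\cdot f\ge w_0$. With probability at least $2/3$, the learner must output a labeling $g$ with $\mathrm{err}(g):=\mathrm{dist}(g,f)\le\eta+\epsilon$.*

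Pools may be multisets. Our lower bounds allow queries to distinguish copies of an example, and our algorithms never do so. We measure queries and do not restrict running time.

Our first result determines the trade-off between queries and unlabeled data for VC classes.

**Theorem 1.2.** *Fix $d\ge2$ and $\eta\in(0,1/2)$. Let $\epsilon$ be sufficiently small and $n\ge C_{d,\eta}\,\epsilon^{-2}\log(1/\epsilon)$. Under either RCN or Massart noise, the optimal number of TSQs, in the worst case over classes of VC dimension at most $d$ and pools of size $n$, is*

$$\tilde\Theta\Big(1+\min\Big\{\frac1\epsilon,\ \frac1{n\,\epsilon^{d+1}}\Big\}\Big),$$

*where $\tilde\Theta$ hides powers of $\log(1/\epsilon)$ and constants depending on $d,\eta$.*

Thus the exponential saving of [16] extends to every VC class once $n\ge\epsilon^{-(d+1)}$. For $n\le\epsilon^{-d}$, TSQs are in the worst case no better than random labels, of which $\tilde O(1/\epsilon)$ suffice at fixed $\eta$ [17].

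We next turn to individual instances. For a positive semidefinite matrix $A$, let $\|A\|_{(k)}$ be the sum of its $k$ largest eigenvalues (all of them, if $k$ exceeds the dimension), and let $\|A\|=\|A\|_{(1)}$.

**Definition 1.3** (Spectral Index)**.** *A nonempty finite set $T\subseteq\mathcal H$ is $\delta$-spread if each $h\in T$ is within distance $\delta$ of at most half of $T$. Let $\bar h$ and $\Sigma_T\in\mathbb R^{n\times n}$ be the mean and covariance of a uniformly random element of $T$. The spectral index $\kappa(\delta,t)\in\{0,1,\dots,\infty\}$ is the least $k$ such that $\|\Sigma_T\|_{(k)}\ge t$ for every $\delta$-spread $T$.*

**Theorem 1.4.** *Suppose $\mathcal H$ induces $N$ labelings of $S$, and let $L=\log(2nN)$. Let $Q$ be the optimal number of TSQs for $(\mathcal H,S,\eta,\epsilon)$ under RCN.*

1. *If $n\ge CL/\epsilon^2$, then $Q\le C\big(\kappa(\tfrac{\epsilon}{2\gamma},\tfrac{CL^2}{\gamma^2})+L^2\big)\log n$.*
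2. *If $n\ge C/(\gamma\epsilon)^2$ and $\eta\ge\eta_0>0$, then $Q\ge c\,\kappa(\tfrac{8\epsilon}{\gamma},\tfrac{c}{\gamma^2})/\log^2n$, where $c$ depends only on $\eta_0$.*

For VC dimension $d$ we have $L=O(d\log n)$. Repeating every example $r$ times multiplies the nonzero eigenvalues of $\Sigma_T$ by $r$. So the two bounds agree up to a constant factor in $\epsilon$ and factors of $\mathrm{poly}(d\log n)$ in the pool size and the number of queries.

TSQs can inspect single labels, which statistical queries (SQs) [14] cannot. Even so, the SQ model determines exactly when a polynomial pool suffices.

**Theorem 1.5.** *Let $(\mathcal H_m)$ be classes with $\log|\mathcal H_m|\le\mathrm{poly}(m)$. The following are equivalent.*

1. *For every marginal distribution, given to the learner, $\mathcal H_m$ can be learned without noise to error $\delta$ from $\mathrm{poly}(m/\delta)$ SQs of tolerance $1/\mathrm{poly}(m/\delta)$. The polynomials do not depend on the marginal.*
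2. *Under RCN of any rate, every pool of size $n\ge\mathrm{poly}(m/\epsilon)$ can be learned with $O(\log^2(n|\mathcal H_m|)\log n)$ TSQs.*
3. *For some $c>0$, statement 2 holds with the query bound $\mathrm{poly}(m,\log n)\,\epsilon^{-2+c}$.*

Random labels already give the rate $\epsilon^{-2}$. So any polynomial improvement over passive learning implies an exponential one. Parities, polynomial-size decision trees and polynomial-size DNFs violate statement 1 [4], and therefore admit no analogue of the halfspace theorem of [16].

Finally, the eigenvalues that govern RCN do not govern Massart noise.

**Theorem 1.6.** *For every constant $A\ge5$ there is $c>0$ such that, for arbitrarily small $\epsilon$, some class of at most $\epsilon^{-1/c}$ halfspaces in dimension $1/(4\epsilon)$ has both of the following properties.*

1. *Under RCN of any rate, every pool of size $n\ge\epsilon^{-5}$ can be learned with $O_A(\log^3n)$ TSQs.*
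2. *Under Massart noise with $\eta=1/2-2\epsilon$, some pool of size $\lceil\epsilon^{-A}\rceil$ requires $\epsilon^{-c}$ TSQs.*

In particular, the dimension in the query bound of [16] cannot be replaced by the VC dimension of a subclass of halfspaces, although under RCN it can.

### 1.2 Related Works

**Enriched Queries and Pool Size** Region queries are powerful on noiseless data [15]. Under random noise, even class-conditional queries save little over labels [1]. Trade-offs between label queries and unlabeled data go back to Dasgupta's splitting index [7]; see also [8, 23]. Our second algorithm borrows his idea of measuring progress on pairs of hypotheses. For TSQs under RCN or Massart noise at error $\eta+\epsilon$, we know of no earlier lower bound beyond counting possible outputs. Theorem 1.6 contrasts with [6], which matches the best known RCN sample bounds for efficiently learning margin halfspaces under Massart noise.

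**Statistical Query Dimensions** SQ learnability under a fixed marginal is characterized in [4, 9, 24, 26], and spectral SQ lower bounds appear in [29]. The equivalence between statement 1 of Theorem 1.5 and an eigenvalue bound is a version of these results. What is new is the connection to TSQs. Feldman [10] used lines over a finite field as an SQ-hard class, and we use their higher-dimensional analogue. Known equivalences between SQs and bounded communication [25] do not apply here: our learner knows the pool, so one bit per example would reveal everything.

**Linear Sketches and Communication** Our algorithms use Gaussian sketches [13]. Lower bounds for adaptive linear measurements under Gaussian noise can exploit rotation invariance [21], which label noise lacks. Reductions from communication complexity give query lower bounds for adversarial labels [16] and for planted problems [22]. Our argument adapts the diagonal-path and cut-and-paste argument of Bar-Yossef et al. [2]; see also [5]. It also uses a Fisher information bound in the spirit of [3] and the threshold protocols of [19, 28]. The additional idea is to hide from the transcript which player owns each label.

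## 2 Learning from Large Pools

This section presents the two algorithms. Their proofs are in Appendix A.

Binary search with TSQs evaluates any linear function of $f$ to high precision, so we may design linear measurements. A random sketch of $f$ collects noise from all $n$ dimensions. Both algorithms therefore first suppress the directions that carry little information about $h^*$, and sketch what remains.

An *$m$-row sketch* is an $m\times n$ matrix $\Gamma$ with independent $N(0,1/m)$ entries. For fixed $u,v$ and $\beta\in(0,1)$, the Johnson–Lindenstrauss lemma and polarization give

$$\Pr\big[\,|\Gamma u\cdot\Gamma v-u\cdot v|>\beta|u||v|\,\big]\le4e^{-c\beta^2m}.\tag{1}$$

### 2.1 A Single Sketch under Massart Noise

Projecting onto the span of a cover of size $N$ preserves the cover and reduces the noise energy to at most $N$. Massart noise also introduces a bias, which projection need not reduce. This bias is large only when many examples have noise rate well below $\eta$. In that case $h^*$ has error well below $\eta$, and the slack pays for the bias.

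> **Algorithm 1** PROJECT AND SKETCH
>
> 1. Let $\mathcal C\subseteq\mathcal H$ be a smallest $(\epsilon/10)$-cover on $S$, and let $P$ be the orthogonal projection onto its span.
> 2. Set $B=1+\min\{1/\epsilon,\ |\mathcal C|/(n\epsilon)\}$. Draw a sketch $\Gamma$ with $m=\lceil CB\log(2|\mathcal C|)/\gamma\rceil$ rows.
> 3. Use TSQs to find $y$ with $|y-\Gamma Pf|\le\epsilon\sqrt n/100$.
> 4. Return $\hat h\in\mathcal C$ minimizing $|y-\gamma\Gamma\hat h|$.

**Theorem 2.1.** *If $n\ge C\log(2|\mathcal C|)/\epsilon^2$, Algorithm 1 learns under Massart noise with $O(m\log(m/\epsilon))$ TSQs.*

Haussler's bound $|\mathcal C|\le(C/\epsilon)^d$ [12] then gives the upper bound in Theorem 1.2.

### 2.2 From Eigenvalues to Queries

Under RCN we can keep far fewer directions. Write $|v|_P^2=v^\top Pv$. The top eigenvectors of the version space may separate only a few outliers, but a suitable mixture of eigenspaces separates a constant fraction of all pairs.

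**Lemma 2.2.** *Let $\kappa=\kappa(\delta,t)<\infty$ with $t>0$. Let $V$ be a set of labelings induced by $\mathcal H$, each within distance $\delta$ of at most a quarter of $V$. There is a matrix $0\preceq P_V\preceq I$, with trace at most $\kappa$ and range in the span of $\mathcal H$, such that at least $1/8$ of the pairs $(h,g)\in V^2$ satisfy $|h-g|_{P_V}^2\ge t/8$.*

> **Algorithm 2** SPECTRAL ELIMINATION
>
> Set $\delta=\epsilon/(2\gamma)$, $t=CL^2/\gamma^2$ and $\kappa=\kappa(\delta,t)$. Let $V$ contain all labelings induced by $\mathcal H$. While $V\ne\emptyset$:
>
> 1. If some $h\in V$ is within distance $\delta$ of more than a quarter of $V$, record the first such $h$ and delete its $\delta$-ball from $V$.
> 2. Otherwise set $P=P_V$ and draw a fresh sketch $\Gamma$ with $\lceil C(L+\kappa/L)\rceil$ rows. Use TSQs to find $y$ with $|y-\Gamma P^{1/2}f|\le1$. Let $\hat h\in V$ minimize $|y-\gamma\Gamma P^{1/2}\hat h|$. Keep only those $h\in V$ with $|h-\hat h|_P^2\le t/64$.
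>
> Compare the recorded hypotheses by TSQs and return one of least error.

## 3 Lower Bounds for Small Pools

For a deterministic adaptive strategy making $k\le n$ TSQs, let $\mathcal A_\mu$ be the law of its answers when the labels are independent with mean vector $\mu$. The next lemma is our main technical result. It says that $k$ queries detect no more of a random signal than lies in its top $k\,\mathrm{polylog}(n)$ principal directions.

**Lemma 3.1.** *Let $\alpha\in(0,1/2)$. Let $\theta$ be a fixed vector and $\Delta$ a finitely supported random vector, with $\theta,\theta+\Delta\in[-(1-2\alpha),1-2\alpha]^n$. For $K=\lceil C_\alpha k\log^2n\rceil$,*

$$\mathbf E_\Delta\, d_{TV}(\mathcal A_{\theta+\Delta},\mathcal A_\theta)\le\frac1{50}+C_\alpha\sqrt{\|\mathbf E\Delta\Delta^\top\|_{(K)}}.$$

Splitting the pool between two players, as in [16], cannot prove this. A player holding a random half of the labels could learn $h^*$ alone.

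Instead, we assign the labels at random to a constant number of players and mask their inputs by a secret sharing of zero. They can still answer threshold queries, but the transcript does not depend on who owns which label. Now raise the signal for one player and lower it for the others, so that it cancels on average. Along this path the law of the masked inputs does not depend on $\Delta$. The protocol therefore cannot aim its $K$ bits at $\Delta$, and the transcript changes little. A cut-and-paste argument transfers this conclusion to the case where every player receives the signal.

A Massart adversary can also hide the leading principal directions by perturbing the noise rates. The following variant covers this case.

**Lemma 3.2.** *Let $\Delta=\Delta'+Bb\in[-1/2,1/2]^n$, where $(\Delta',b)$ is finitely supported and $B$ is a fixed matrix. Suppose $0<\omega\le1/8$ and every row of $B$ has norm at most $\omega/(4\sqrt{\log n})$. There is a random $\nu\in[-\omega,\omega]^n$, independent of $(\Delta',b)$, such that every strategy with $k\le n$ queries satisfies*

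$$\mathbf E_\Delta\, d_{TV}(\mathbf E_\nu\mathcal A_{\Delta+\nu},\mathbf E_\nu\mathcal A_\nu)\le\frac1{50}+C\log n\,\sqrt{k\big(\|\mathbf E\Delta'\Delta'^\top\|+\|\mathbf Ebb^\top\|\big)}.$$

Appendix B proves both lemmas and the lower bounds in Theorems 1.2 and 1.4. Appendices C and D prove Theorems 1.5 and 1.6.

# Supplementary Material

We repeatedly use two facts about a $\delta$-spread set $T$. By the triangle inequality, no labeling is within distance $\delta/2$ of more than half of $T$. Also, for independent uniform $h,h'\in T$,

$$\operatorname{tr}\Sigma_T=2n\,\mathbf E\,\mathrm{dist}(h,h')\ge\delta n.\tag{2}$$

## A Omitted Proofs in Section 2

### A.1 Proof of Theorem 2.1

Write $\langle a,b\rangle=a\cdot b/n$ and $\|a\|^2=\langle a,a\rangle$, also for sketched vectors. Let $\delta=\epsilon/10$, $u=\mathbf Ef$ and $\xi=f-u$. Choose $h_0\in\mathcal C$ within distance $\delta$ of $h^*$, and set

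$$\sigma=\langle u,h^*\rangle-\gamma,\qquad r=P(f-\gamma h_0).$$

The numbers $u_ih_i^*-\gamma$ lie in $[0,1]$ and average to $\sigma$, so $\|u-\gamma h^*\|^2\le\sigma$.

Each of the following events has probability at least $0.99$.

- $|\langle\xi,h\rangle|\le\epsilon/10$ for all $h\in\mathcal C$, by Hoeffding's inequality.
- $\|P\xi\|^2\le100\min\{1,|\mathcal C|/n\}$, because $\mathbf E|P\xi|^2\le\operatorname{rank}P$.
- The approximation in (1) holds with $\beta^2=\gamma/(10^4B)$ for the pairs $(r,v)$ and $(v,v)$, for all $v\in h_0-\mathcal C$.
- $\|\Gamma Pf\|\le10$. Then $O(\log(m/\epsilon))$ binary-search queries per row give the required precision.

Assume they all hold. Then

$$\|r\|^2\le3(\sigma+4\delta+\|P\xi\|^2)\le300B(\sigma+\epsilon).$$

Let $v=h_0-\hat h$ and $e=y-\Gamma Pf$. Optimality of $\hat h$ gives $\langle\Gamma r+e,\Gamma v\rangle+\frac\gamma2\|\Gamma v\|^2\le0$. Since $Pv=v$ and $\|v\|^2=2\langle h_0,v\rangle$, we have $\langle r,v\rangle+\frac\gamma2\|v\|^2=\langle f,v\rangle$. Using $\|\Gamma v\|\le3$ and $\beta\le1/16$,

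$$\langle f,v\rangle\le\beta\|r\|\|v\|+\frac{\beta\gamma}2\|v\|^2+0.03\epsilon\le\frac\gamma{16}\|v\|^2+\frac{8\beta^2}\gamma\|r\|^2+0.03\epsilon.$$

Put $X=\langle u,h^*-\hat h\rangle$. The Massart condition gives $X\ge\frac\gamma2\|h^*-\hat h\|^2$, so $\|v\|^2\le4X/\gamma+8\delta$. Also $\langle f,v\rangle\ge X-2\delta-\epsilon/5$. Substituting,

$$\tfrac34X\le0.48\epsilon+0.24(\sigma+\epsilon),$$

and hence $X\le\sigma+\epsilon$. Therefore $\langle f,\hat h\rangle\ge\gamma+\sigma-X-\epsilon/10\ge\gamma-2\epsilon$, which means $\mathrm{err}(\hat h)\le\eta+\epsilon$. □

### A.2 Proof of Lemma 2.2

Let $\mathcal P$ be the set of matrices satisfying the order, trace and range constraints. Let $\Omega$ be the set of functions $\omega:V^2\to[0,1]$ with mean at least $7/8$. Define the bilinear function

$$\Phi(P,\omega)=\mathbf E_{h,g\in V}\,\omega(h,g)|h-g|_P^2.$$

Fix $\omega\in\Omega$ and let $T=\{h:\mathbf E_g\omega(h,g)\ge3/4\}$. Markov's inequality gives $|T|\ge|V|/2$, so $T$ is $\delta$-spread. For $h,h'\in T$ we have $\mathbf E_g\min\{\omega(h,g),\omega(h',g)\}\ge1/2$. Hence

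$$\tfrac12|h-h'|_P^2\le2\,\mathbf E_g\omega(h,g)|h-g|_P^2+2\,\mathbf E_g\omega(h',g)|h'-g|_P^2.$$

Averaging over $T^2$ gives $\operatorname{tr}(P\Sigma_T)\le8\Phi(P,\omega)$. Projecting onto the top $\min\{\kappa,\operatorname{rank}\Sigma_T\}$ eigenvectors of $\Sigma_T$ shows that $\max_{P\in\mathcal P}\Phi(P,\omega)\ge t/8$.

By the minimax theorem, a single $P\in\mathcal P$ achieves this for all $\omega\in\Omega$. The indicator of the pairs with $|h-g|_P^2<t/8$ has value below $t/8$, so it is not in $\Omega$. □

### A.3 Proof of Theorem 1.4, Part 1

We may assume $\kappa<\infty$, so $\kappa\le n$. Step 1 of Algorithm 2 removes a quarter of $V$. After step 2, all surviving pairs satisfy $|h-g|_P^2\le t/16$, so by Lemma 2.2 at most $\sqrt{7/8}\,|V|$ hypotheses survive. There are therefore $O(L)$ iterations.

The noise $\xi=f-\gamma h^*$ is reused across iterations, so we control all possible runs at once. Fix $P_V$ as a function of $V$. Each iteration has at most $N$ outcomes, so at most $e^{O(L^2)}$ sets $V$ are reachable. With probability $0.99$, all the corresponding $P$ and all $h\in\mathcal H$ satisfy

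$$|\xi^\top P(h-h^*)|\le C_1L\,|h-h^*|_P,\qquad|\xi|_P\le\sqrt\kappa+C_1L.\tag{3}$$

The first bound follows from Hoeffding's inequality and $P^2\preceq P$. For the second, $\xi\mapsto|\xi|_P$ is convex and 1-Lipschitz with mean at most $\sqrt\kappa$. By Talagrand's convex concentration inequality for independent bounded coordinates, it exceeds its mean by $s$ with probability at most $Ce^{-cs^2}$.

Consider step 2 with $h^*\in V$. Put $r=P^{1/2}\xi$ and $v=\gamma P^{1/2}(\hat h-h^*)$. The sketch is fresh, so we may apply (1) with $\beta=\min\{1/2,L/\sqrt\kappa\}$ to all possible $v$, with total failure probability $0.01$ over the run. Optimality of $\hat h$ gives $|\Gamma v|^2\le2\,\Gamma r\cdot\Gamma v+2|\Gamma v|$. By (1) and (3),

$$\tfrac12|v|^2\le2C_1L|v|+2\beta(\sqrt\kappa+C_1L)|v|+3|v|.$$

Thus $|v|\le C_2L$, and $h^*$ survives provided $t\ge64C_2^2L^2/\gamma^2$.

It follows that $h^*$ is deleted in step 1, so some recorded $h$ is within distance $\delta$ of it. With probability $0.99$, Hoeffding's inequality gives $\mathrm{err}(h)\le\eta+\gamma\,\mathrm{dist}(h,h^*)+\epsilon/2$ for all $h\in\mathcal H$. The output therefore has error at most $\eta+\epsilon$.

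The sketches have $O(L^2+\kappa)$ rows in total. By (1) we may also assume $|\Gamma P^{1/2}f|\le2\sqrt n$ throughout, so each row costs $O(\log n)$ queries. Each of the $O(L)$ final comparisons is one TSQ. □

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Let $J=1+\lceil2/\alpha\rceil$.

**Step 1: Answering queries from shares.** Every threshold function on $\{\pm1\}^n$ has integer coefficients $w,w_0$ of $O(n\log n)$ bits [18]. Choose an integer $M=2^{O(n\log n)}$ larger than every possible value of $2|w\cdot f-w_0|$. Suppose $J$ players hold $X_1,\dots,X_J\in\mathbb Z_M^n$ with $\sum_aX_a=f$.

Player $a$ computes $y_a=w\cdot X_a\bmod M$ in $\{0,\dots,M-1\}$. The answer to the query is a function of $\sum_ay_a$ that changes value at most $2J$ times on $[0,JM)$. For fixed $J$, comparing a sum of $J$ integers of $\ell$ bits with a fixed number takes $O(\log\ell)$ bits of public-coin communication, with error $1/100$ [28].

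Repeat each comparison $O_\alpha(\log n)$ times. This gives a protocol whose transcript $\tau$ has $K$ bits and, together with the coins, yields all $k$ answers correctly with probability $0.99$ on every input.

**Step 2: Hiding ownership.** Choose owners $o(i)\in[J]$ independently and uniformly. Choose $R_1,\dots,R_J\in\mathbb Z_M^n$ uniformly subject to $\sum_aR_a=0$. Give player $a$ the input $X_a=R_a+f\mathbf 1_{\{o=a\}}$. Let $Z$ consist of $o$, $R$ and the public coins, all independent of $\Delta$.

For $s\in[-1/(J-1),1]^J$, let the labels be independent given $(Z,\Delta)$, with means

$$\mu_i=\theta_i+s_{o(i)}\Delta_i\in[-(1-\alpha),1-\alpha].$$

Let $\Pi_s$ be the law of $\tau$ given $(Z,\Delta)$. Under this conditioning the players' inputs are independent, and the inputs producing a given transcript form a product set. Thus

$$\Pi_s(\tau)=\prod_{a=1}^J\pi_a(\tau,s_a),\tag{4}$$

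and the support does not depend on $s$. By Step 1 and convexity of total variation,

$$\mathbf E\,d_{TV}(\mathcal A_{\theta+\Delta},\mathcal A_\theta)\le\tfrac1{50}+\mathbf E\,d_{TV}(\Pi_{\mathbf 1},\Pi_{\mathbf 0}).\tag{5}$$

**Step 3: A path on which the signal cancels.** Fix a player $a$. Define $e\in\mathbb R^J$ by $e_a=1$ and $e_{a'}=-1/(J-1)$ for $a'\ne a$, so that the entries sum to zero. Take $s=pe$ with $p\in[0,1]$.

Generate the labels as follows. Put each index into a set $F$ independently with probability $\alpha$. For $i\in F$, draw $f_i$ uniformly. For $i\notin F$, draw it with mean $\mu_i/(1-\alpha)$. Given $(Z,\Delta)$, every function $G$ of the labels satisfies

$$\frac{\partial}{\partial\mu_i}\mathbf E\,G(f)=\frac1\alpha\,\mathbf E[\mathbf 1_{i\in F}f_i\,G(f)].$$

Setting $\zeta_i=\mathbf 1_{i\in F}\,e_{o(i)}f_i$, we obtain

$$\frac{d}{dp}\log\Pi_{pe}(\tau)=\frac1\alpha\,\mathbf E[\Delta\cdot\zeta\mid\tau,Z,\Delta].\tag{6}$$

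Absorb the labels outside $F$ into the masks by setting $R'_{a'}=R_{a'}+f\mathbf 1_{\{o=a'\}\setminus F}$ for every player $a'$. Define

$$Y=(Z,\Delta,F,f_{F^c}),\qquad W=(\text{coins},F,o|_F,R').$$

Then $W$ is a function of $Y$, both $\tau$ and $\zeta$ are functions of $(W,f_F)$, and $f_F$ is uniform given $Y$. Consequently

$$\mathbf E[\zeta\mid\tau,Y]=\mathbf E[\zeta\mid\tau,W]=:z.$$

We claim that $z$ is independent of $\Delta$. Given $(F,o,f,\Delta)$, the tuple $R'$ is uniform among tuples with sum $f\mathbf 1_{F^c}$, so its law depends only on that sum. Given $(F,o|_F,\Delta)$, averaging over the remaining owners makes the entries of $f_{F^c}$ independent with means $\theta_i/(1-\alpha)$, because the entries of $e$ sum to zero. So $(W,f_F)$ is independent of $\Delta$, which proves the claim.

Next, $\mathbf Ezz^\top\preceq\mathbf E\zeta\zeta^\top\preceq I$. Pinsker's inequality and the conditional independence of the entries of $f_F$ give

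$$\mathbf E|z|^2\le\mathbf E\sum_{i\in F}\big(\mathbf E[f_i\mid\tau,W]\big)^2\le2I(f_F;\tau\mid W)\le2K.$$

Write $\Lambda=\mathbf E\Delta\Delta^\top$. Applying Jensen's inequality to (6),

$$\mathbf E\Big(\frac d{dp}\log\Pi_{pe}(\tau)\Big)^2\le\frac{\operatorname{tr}(\Lambda\,\mathbf Ezz^\top)}{\alpha^2}\le\frac{\|\Lambda\|_{(2K)}}{\alpha^2}\le\frac{2\|\Lambda\|_{(K)}}{\alpha^2}.$$

The left side equals $4\,\mathbf E\sum_\tau\big(\frac d{dp}\sqrt{\Pi_{pe}(\tau)}\big)^2$. Integrating over $p$ and using Cauchy–Schwarz,

$$\rho_a^2:=\mathbf E\sum_\tau\Big(\sqrt{\Pi_e(\tau)}-\sqrt{\Pi_{\mathbf 0}(\tau)}\Big)^2\le\frac{\|\Lambda\|_{(K)}}{2\alpha^2}.\tag{7}$$

**Step 4: Cut and paste.** Now take expectations over $(Z,\Delta)$ and $\tau\sim\Pi_{\mathbf 0}$. Put

$$U_a=\frac{\pi_a(\tau,1)}{\pi_a(\tau,0)},\qquad V_a=\prod_{a'\ne a}\frac{\pi_{a'}(\tau,-1/(J-1))}{\pi_{a'}(\tau,0)}.$$

By (4), each of $U_a$, $V_a$ and $U_aV_a$ is a likelihood ratio and has mean one. Therefore

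$$\rho_a^2=\mathbf E(\sqrt{U_aV_a}-1)^2=2-2\,\mathbf E\sqrt{U_aV_a}=\mathbf E(\sqrt{U_a}-\sqrt{V_a})^2.$$

Since $|U_a-1|\le\sqrt{U_a}\,|\sqrt{U_a}-\sqrt{V_a}|+|\sqrt{U_aV_a}-1|$, Cauchy–Schwarz gives $\mathbf E|U_a-1|\le2\rho_a$. Finally,

$$\mathbf E\,d_{TV}(\Pi_{\mathbf 1},\Pi_{\mathbf 0})=\mathbf E\Big(1-\prod_aU_a\Big)_+\le\sum_a\mathbf E(1-U_a)_+\le\sum_a\rho_a.$$

Combining this with (5) and (7) proves the lemma. □

### B.2 Proof of Lemma 3.2

Use the preceding construction with $\theta=0$ and $\alpha=1/4$. Conditioning on $\Delta$ now means conditioning on $(\Delta',b)$.

Draw an independent standard Gaussian vector $g_a$ for each player. Let $\nu_i$ be $(Bg_{o(i)})_i$ clipped to $[-\omega,\omega]$. Each index is clipped with probability at most $2n^{-8}$. Give the labels means $\mu_i=s_{o(i)}\Delta_i+\nu_i$, and average over $g=(g_a)$ in the definition of $\Pi_s$. The players' inputs remain independent given $(Z,\Delta)$. So Steps 1, 2 and 4 are unchanged, and it remains to redo Step 3.

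Draw $f_i$ with mean $4\nu_i$ for $i\in F$, and with mean $pe_{o(i)}\Delta_i/(1-\alpha)$ otherwise. Redefine

$$\zeta_i=\mathbf 1_{i\in F}\,e_{o(i)}\frac{f_i-4\nu_i}{1-16\nu_i^2}.$$

Given $(Z,\Delta,g)$, we again have $e_{o(i)}\,\partial\,\mathbf EG/\partial\mu_i=4\,\mathbf E[\zeta_iG]$. Put $\bar g=\sum_{a'}e_{a'}g_{a'}$. Given $(Z,\Delta)$, Gaussian integration by parts for the Lipschitz function $g\mapsto\mathbf E[G\mid g]$ yields

$$\mathbf E[(b\cdot\bar g)\,G]=4\,\mathbf E\Big[\sum_{i\text{ unclipped}}(Bb)_i\zeta_i\,G\Big].$$

So the left side of (6) is now the conditional expectation, given $(\tau,Z,\Delta)$, of

$$4\,\Delta'\cdot\zeta+b\cdot\bar g+4\sum_{i\text{ clipped}}(Bb)_i\zeta_i.\tag{8}$$

Given $(Z,\Delta,g,F)$, the $\zeta_i$ are independent and centered, with variance at most $4/3$. The last term of (8) therefore has second moment at most $Cn^{-7}\|\mathbf Ebb^\top\|$.

The labels outside $F$ do not depend on $g$. Hence the law of $(g,f_F)$ given $Y$ depends only on $W$, and as before $(W,g,f_F)$ is independent of $(\Delta',b)$. Given $(\tau,Y)$, the first two terms of (8) thus have conditional expectations $4\Delta'\cdot z$ and $b\cdot z'$, where $z=\mathbf E[\zeta\mid\tau,W]$ and $z'=\mathbf E[\bar g\mid\tau,W]$ are independent of $(\Delta',b)$.

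Conditioning further on $g$ and applying Pinsker's inequality gives

$$\mathbf E|z|^2\le\tfrac{16}9\cdot2I(f_F;\tau\mid W,g)\le4K.$$

A distribution with mean $v$ has divergence at least $|v|^2/2$ from the standard Gaussian. Since $g$ is independent of $W$,

$$\mathbf E|z'|^2\le|e|^2\cdot2I(g;\tau\mid W)\le4K.$$

Thus (7) holds with right side $CK(\|\mathbf E\Delta'\Delta'^\top\|+\|\mathbf Ebb^\top\|)$, and Step 4 finishes the proof. □

### B.3 Proof of Theorem 1.4, Part 2

Let $\delta=8\epsilon/\gamma$, and consider a successful learner with $k$ queries. By (2), $\|\Sigma_T\|_{(j)}\ge j\delta$ for all $\delta$-spread $T$ and $j\le n$. So $\kappa(\delta,c/\gamma^2)\le\lceil1/(\gamma\epsilon)\rceil$, and we may assume $k\le1/(\gamma\epsilon)$.

Let $T$ be any $\delta$-spread set and draw $h^*$ uniformly from $T$. Fix the learner's coins so that it still succeeds with probability $2/3$. It now has at most $2^k$ possible outputs.

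With probability $0.99$, $\mathrm{err}(h^*)\ge\eta-\epsilon$. For a fixed $g$ at distance $r>\delta/2$ from $h^*$, the difference $\mathrm{err}(g)-\mathrm{err}(h^*)$ is $1/n$ times a sum of $rn$ independent signs, and has mean $\gamma r>4\epsilon$. By Hoeffding's inequality, it is at most $2\epsilon$ with probability at most $e^{-\gamma^2rn/8}\le e^{-\gamma\epsilon n/2}$. The assumption on $n$ gives $2^ke^{-\gamma\epsilon n/2}\le0.01$. Hence the output is within distance $\delta/2$ of $h^*$ with probability at least $0.64$.

If the labels instead have mean $\gamma\bar h$, the output is independent of $h^*$ and this probability is at most $1/2$. Apply Lemma 3.1 with $\alpha=\eta_0$, $\theta=\gamma\bar h$ and $\Delta=\gamma(h^*-\bar h)$. It gives $\gamma^2\|\Sigma_T\|_{(K)}\ge c$. As $T$ was arbitrary, $\kappa(\delta,c/\gamma^2)\le K=O_{\eta_0}(k\log^2n)$. □

### B.4 Proof of the Lower Bound in Theorem 1.2

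We construct pools by sampling. Suppose $\varphi:\mathcal X\to\mathbb R^r$ satisfies $|\varphi|^2\le v$ and $\|\mathbf E_{\mathcal D}\varphi\varphi^\top\|\le\lambda$. For independent $x_i\sim\mathcal D$, the matrix Chernoff bound [27, Theorem 5.1.1] gives

$$\mathbf E\,\big\|(\varphi(x_i)\cdot\varphi(x_j))_{i,j\le n}\big\|\le2n\lambda+v\log r.\tag{9}$$

Define spread sets under $\mathcal D$ using disagreement probability as the distance, and let

$$\lambda(T,\mathcal D)=\max_{\mathbf E_{\mathcal D}\psi^2=1}\ \operatorname{Var}_{h\in T}\big(\mathbf E_{\mathcal D}[\psi h]\big).$$

**Lemma B.1.** *Let $T$ be $\delta$-spread under $\mathcal D$, with $\operatorname{Var}_{h\in T}h(x)\le v$ for all $x$. If $n\ge C\log|T|/\delta$, there is a pool of size $n$ on which $T$ is $(\delta/2)$-spread and $\|\Sigma_T\|\le C(n\lambda(T,\mathcal D)+v\log|T|)$.*

*Proof.* Apply (9) and Markov's inequality to $\varphi(x)=|T|^{-1/2}(h(x)-\bar h(x))_{h\in T}$, whose Gram matrix is $\Sigma_T$. By a Chernoff bound, all pairs at distance above $\delta$ remain at distance above $\delta/2$, except with probability $|T|^2e^{-\delta n/8}$. □

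Choose a prime $q\in[\gamma/(64\epsilon),\gamma/(32\epsilon)]$. Let $\mathcal D$ be uniform on the $d$-dimensional projective space over $\mathbb F_q$. Let $T=\mathcal H$ consist of the $\pm1$ indicators of its hyperplanes. There are $N\in[q^d,2q^d]$ points and equally many hyperplanes.

The VC dimension is at most $d$. Indeed, $d+1$ shattered points would lie in a common hyperplane. One of them would then lie in the span of the others, and no hyperplane could contain the others while omitting it.

The incidence matrix $E$ of hyperplanes and points satisfies $E^\top E=EE^\top=q^{d-1}I+a\mathbf 1\mathbf 1^\top$ for a scalar $a$. Hence distinct hypotheses have distance $2q^{d-1}/N\ge1/q$, and $T$ is $(16\epsilon/\gamma)$-spread. On the whole space, the covariance matrix vanishes on $\mathbf 1$ and equals $(4q^{d-1}/N)I$ on $\mathbf 1^\perp$. So

$$\lambda(T,\mathcal D)=4q^{d-1}/N^2\le4q^{-d-1}.$$

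Each point lies in at most a $1/q$ fraction of the hyperplanes, so we may take $v=4/q$.

Lemma B.1 gives a pool on which $T$ is $(8\epsilon/\gamma)$-spread and $\|\Sigma_T\|=O_{d,\eta}(n\epsilon^{d+1}+\epsilon\log(1/\epsilon))$. Since $\|\Sigma_T\|_{(j)}\le j\|\Sigma_T\|$, Theorem 1.4 yields

$$Q\ge\frac{c_{d,\eta}}{\big(n\epsilon^{d+1}+\epsilon\log(1/\epsilon)\big)\log^2n}.$$

This is the claimed bound for $n\le\epsilon^{-(d+1)}$. For larger $n$ it gives $Q\ge1$, which suffices. RCN is a special case of Massart noise, so the bound holds in both models. □

## C Proof of Theorem 1.5

After reparametrizing, assume $\log|\mathcal H_m|\le m$. We show that each statement is equivalent to the following condition.

$(*)$ *Every set $T\subseteq\mathcal H_m$ that is $\delta$-spread under a distribution $\mathcal D$ has $\lambda(T,\mathcal D)\ge1/\mathrm{poly}(m/\delta)$.*

**Statement 1 implies $(*)$.** Take a learner with accuracy $\delta/2$ and success probability $2/3$ that makes $M$ queries of tolerance $\tau$. Write each query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and answer it with $\mathbf E[\phi_0+\bar h\phi_1]$. For uniform $h^*\in T$, Chebyshev's inequality shows that some answer is invalid with probability at most $M\lambda(T,\mathcal D)/\tau^2$. The output is independent of $h^*$, so it is accurate with probability at most $1/2$. Thus $\lambda(T,\mathcal D)\ge\tau^2/(6M)$.

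**$(*)$ implies statement 1.** Maintain a version space $V$. If $V$ is not $\delta$-spread, record a hypothesis whose $\delta$-ball contains more than half of $V$, and delete that ball.

Otherwise let $\psi$ be a unit top eigenfunction of the covariance of $V$, with eigenvalue $\lambda$. We have

$$\lambda\psi(x)=\mathbf E_{h\in V}\big[(h(x)-\bar h(x))\,\mathbf E_{\mathcal D}[\psi(h-\bar h)]\big],$$

so $|\psi|\le\lambda^{-1/2}$ by Cauchy–Schwarz. Ask the query $\sqrt\lambda\,\psi(x)y$ with tolerance $\lambda/3$ and keep the consistent hypotheses. Every surviving pair has $(\mathbf E_{\mathcal D}[\psi(h-h')])^2<\lambda$. Over $V^2$ this quantity has mean $2\lambda$ and is at most $4$, so at least a $\lambda/4$ fraction of the pairs is removed.

After $\mathrm{poly}(m/\delta)$ steps $V$ is empty, and some recorded hypothesis is $\delta$-close to $h^*$. Testing the recorded hypotheses by SQs gives error $O(\delta)$, and we rescale $\delta$.

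**$(*)$ implies statement 2.** If $\gamma\le\epsilon$, one query finds a constant labeling with error at most $1/2\le\eta+\epsilon$. Otherwise apply $(*)$ to the uniform distribution on the pool, for which $\|\Sigma_T\|=n\lambda(T,\mathcal D)$. For $n\ge\mathrm{poly}(m/\epsilon)$, the spectral index in part 1 of Theorem 1.4 is at most one. Statement 2 follows, and it clearly implies statement 3.

**Statement 3 implies $(*)$.** Let $T$ be $\delta$-spread under $\mathcal D$. For a large constant $A$, set $\gamma=(\delta/(2m))^A$ and $\epsilon=\gamma\delta/16$. Then $\eta\ge1/4$. Choose $n=\mathrm{poly}(m/\epsilon)$ large enough for statement 3, Lemma B.1 and part 2 of Theorem 1.4.

Suppose $\lambda(T,\mathcal D)\le1/n$. Lemma B.1 gives a pool on which $T$ is $(8\epsilon/\gamma)$-spread and $\|\Sigma_T\|=O(m)$. This pool requires $\Omega(1/(\gamma^2m\log^2n))$ queries. Comparing with statement 3, where we may assume $c\le1$, gives

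$$(2m/\delta)^{cA}=\gamma^{-c}\le\mathrm{poly}(m,\log n)/\delta^2.$$

This polynomial does not depend on $A$, and $\log n=O(A\log(2m/\delta))$. So for a sufficiently large constant $A$ the inequality fails for all $m$ and $\delta$. Hence $\lambda(T,\mathcal D)>1/n=1/\mathrm{poly}(m/\delta)$. □

## D Proof of Theorem 1.6

We first show that halfspaces have a large eigenvalue on every pool.

**Lemma D.1.** *Let $T$ be a $\delta$-spread set of homogeneous halfspaces in $\mathbb R^D$ whose boundaries avoid the pool. Then $\|\Sigma_T\|\ge n\delta^2/(4D^2)$.*

*Proof.* Represent each hypothesis by $D$ copies of its normal vector. Perturb these into general position without changing any label. By Forster's theorem [11], an invertible linear map followed by normalization turns them into unit vectors with $\mathbf Eww^\top=I/D$. Apply the inverse transpose to the examples and normalize them too. All labels are preserved.

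For each $i$, since $\mathbf E|w\cdot x_i|\ge\mathbf E(w\cdot x_i)^2=1/D$,

$$\mathbf E[(w\cdot x_i)(h_i-\bar h_i)]\ge(1-|\bar h_i|)\,\mathbf E|w\cdot x_i|\ge\frac{1-\bar h_i^2}{2D}.$$

Let $X_j\in\mathbb R^n$ list the $j$-th coordinates of the examples, so $\sum_j|X_j|^2=n$. Summing over $i$ and using (2) and Cauchy–Schwarz,

$$\frac{\delta n}{2D}\le\sum_{j=1}^D\mathbf E[w_j\,X_j\cdot(h-\bar h)]\le\sqrt{\frac{\|\Sigma_T\|}D}\sum_j|X_j|\le\sqrt{n\|\Sigma_T\|}.\qquad\square$$

**The class.** Let $m$ be a large odd constant depending on $A$, and let $\ell\to\infty$. For $x,w\in(\{\pm1\}^m)^\ell$, define

$$\Psi(x)=\prod_{j=1}^\ell\mathrm{Maj}(x^{(j)}),\qquad h_w(x)=\Psi(w\odot x),$$

where $\odot$ is the entrywise product. Under the embedding $x\mapsto x^{(1)}\otimes\dots\otimes x^{(\ell)}$, these are halfspaces in dimension $D=m^\ell$, and no example lies on a boundary. Set $\epsilon=1/(4D)$. The class has at most $2^{m\ell}=\epsilon^{-O_A(1)}$ members.

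**Random noise.** Let $n\ge\epsilon^{-5}$, so that $L=O_A(\log n)$. By Lemma D.1, every $(\epsilon/(2\gamma))$-spread set satisfies

$$\gamma^2\|\Sigma_T\|\ge n\epsilon^4\ge n^{1/5}\ge CL^2$$

for small $\epsilon$. Part 1 of Theorem 1.4 gives $O_A(\log^3n)$ queries.

**Massart noise.** Now $\gamma=1/D$ and $n=\lceil\epsilon^{-A}\rceil\le D^{2A}$. Call a Fourier character $\chi$ *heavy* if $\hat\Psi(\chi)^2>1/n$, and *light* otherwise. We first show that, for some $c_1=c_1(A)\in(0,1]$,

$$\sum_{\chi\text{ heavy}}\hat\Psi(\chi)^2\le D^{-c_1}.\tag{10}$$

Majority has Fourier weight $\Omega(r^{-3/2})$ at each odd level $r\le m$ [20, Section 5.3]. This weight is shared equally among $\binom mr$ characters, and $\binom mr\ge2^r$ for $r\le m/2$. So its spectral distribution has entropy $H_m=\Omega(\sqrt m)$. Choose $m$ with $H_m\ge4A\log m$.

Under the spectral distribution of $\Psi$, the variable $\log(1/\hat\Psi(\chi)^2)$ is a sum of $\ell$ independent terms, each with mean $H_m$ and bounded in terms of $m$. For heavy $\chi$ the sum is below $\log n\le\ell H_m/2$. Hoeffding's inequality proves (10).

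Draw $w$ uniformly, and let $\Delta=2\gamma h_w$ and $\omega=\gamma/4$. Put $\sigma=\gamma D^{c_1/2}/(16\sqrt{\log n})$. On any pool we have $\Delta=\Delta'+Bb$, where the columns of $B$ are indexed by heavy characters and

$$\Delta'_i=2\gamma\sum_{\chi\text{ light}}\hat\Psi(\chi)\chi(w)\chi(x_i),\qquad B_{i\chi}=\sigma\hat\Psi(\chi)\chi(x_i),\qquad b_\chi=\frac{2\gamma}\sigma\chi(w).$$

By (10), the rows of $B$ satisfy the hypothesis of Lemma 3.2. Orthogonality of characters gives $\|\mathbf Ebb^\top\|=O(D^{-c_1}\log n)$.

Sample the pool uniformly and apply (9) to $\varphi(x)=(\hat\Psi(\chi)\chi(x))_{\chi\text{ light}}$. With probability $0.9$ we get $\|\mathbf E\Delta'\Delta'^\top\|=O(\gamma^2m\ell)$. For large $m$ we have $n^2=o(2^{m\ell})$, so we may fix such a pool whose examples are distinct.

Let $\nu$ be given by Lemma 3.2. The label means $\Delta+\nu$ satisfy $h_w(x_i)(\Delta_i+\nu_i)\ge\gamma$. They therefore define a valid Massart instance with target $h_w$.

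Suppose a learner succeeds with $k\le D$ queries, and fix its coins so that it succeeds with probability $2/3$ on this random instance. Its output $g$ must satisfy $g\cdot f/n\ge\gamma-2\epsilon=\gamma/2$. The vector $\nu$ contributes at most $\gamma/4$ to this quantity. By Hoeffding's inequality and a union bound over the $2^k$ outputs, the centered label noise contributes at most $\gamma/8$ with probability $0.99$. Hence $g\cdot h_w>0$ with probability at least $0.65$.

If the labels instead have mean $\nu$, the output is independent of $w$. Since $h_w$ and $-h_w$ are equally likely, $g\cdot h_w>0$ then has probability at most $1/2$. Lemma 3.2 now gives

$$k\log^2n\,\big(\gamma^2m\ell+D^{-c_1}\log n\big)=\Omega(1).$$

Thus $k\ge D^{c_1}/\mathrm{polylog}(D)\ge\epsilon^{-c}$ for a suitable $c=c(A)>0$. □
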